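# Learning from higher-order correlations, lazily: fixed kernels at the computational threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Higher-order cumulants are a test case for the advantage of feature learning. In the spiked cumulant model, two classes of $d$-dimensional inputs differ only along a hidden direction, and only from the fourth cumulant on. Neural networks have been observed to classify such data with $n\asymp d^2$ samples, while random features stay at chance and the theory of kernel regression points to $n\asymp d^4$. Does this gap come from the features being fixed? We prove that it does not. We construct a rotation-invariant kernel, independent of the data and of the hidden direction, for which ordinary kernel ridge regression classifies with a constant advantage from $O(d^2\log d)$ samples. A fixed scalar readout of its output approaches the Bayes accuracy. If the first non-Gaussian cumulant has order $k$, the bound is $O(d^{k/2}\log d)$, which matches the exponent that the low-degree method predicts for all efficient algorithms. We also locate what remains of the gap. Rules that only compare the test point with each training point need $d^{k/2+1}$ samples, a rate attained by the Gaussian kernel, and every kernel needs $d^k$ samples to reduce the square loss.

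## 1 Introduction

Neural networks adapt their features to the data, while "lazy" methods such as kernel machines do not. Székely, Bardone, Gerace and Goldt [1] proposed to measure the value of this adaptation on higher-order cumulants (HOCs). In their spiked cumulant model, one class is white Gaussian noise. The other has the same mean and covariance, but is non-Gaussian along a direction $u$, the spike. Their low-degree analysis indicates that efficient algorithms need about $d^2$ samples. In their experiments, two-layer networks succeed at this scale and random features do not. They explain the failure by the polynomial approximation barrier: $d^2$ samples allow a kernel to fit a quadratic polynomial, and the labels are uncorrelated with every polynomial of degree below four.

This explanation leaves two openings. First, the experiments measure accuracy, and the *sign* of a quadratic polynomial can predict a label with which the polynomial itself is uncorrelated. Second, in this model the unlabelled inputs already carry the spike. Ridge regression is linear in the labels, but it depends on the inputs through a matrix inverse. We therefore ask: can ridge regression with a kernel fixed in advance learn from HOCs with as few samples as a neural network?

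Up to a logarithm, it can. Let $k\ge4$ be the order of the first non-Gaussian cumulant. Our **main contributions** are the following.

- We give an explicit rotation-invariant kernel for which ridge regression classifies the spiked cumulant model from $O(d^{k/2}\log d)$ samples (Theorem 2 and Corollary 3). Inverting its Gram matrix performs a power iteration (Proposition 1).
- The same construction classifies the spiked Wishart model from $O(d\log d)$ samples, where random features were found in [1] to need $d^2$ (Theorem 4).
- We show that comparisons between training points are essential. Distance-based rules, which make none, have sample complexity $d^{k/2+1}$. The Gaussian kernel with bandwidth $d^{1/4}$ attains this rate (Theorem 5).
- We show that the exponent $k$ is correct for the square loss, whatever the kernel (Theorem 6).

### 1.1 Further related work

**Separating neural networks from kernels.** The polynomial barrier was established for large families of rotation-invariant kernels in [3, 4]. Refinetti et al. [5] found a separation in accuracy between networks and standard random features on Gaussian mixtures. Lower bounds for arbitrary kernels come from dimension arguments for the square loss [6, 7, 8, 9]. Theorem 6 is such an argument, with an added coupling because our inputs depend on the spike. Kamath, Montasser and Srebro [7] explain why comparable bounds for the classification error are hard to prove. In the present model, the comparable bound is false, even for ridge regression.

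**Information in kernel predictors.** Classification can be easier than regression [10, 11], and the gradients of a kernel predictor can reveal a hidden subspace [12]. We know of no earlier result in which the predictor of a fixed kernel reaches the low-degree threshold of a problem with a statistical-to-computational gap.

**Ideas that we borrow.** Joshi et al. [13] showed for single-index models that the norm of the input moves a degree-$k$ signal into low spherical harmonics. Lemma 7 is a version of their estimates on thin shells. The iteration that we implement combines tensor unfolding [14] with the noisy power method [15]. The relation between a sweep through the data and a triangular solve with the Gram matrix is classical [16]. Conformal rescalings of kernels appear in [17], and kernels with a narrow diagonal component in [18]. Designing a learner so that its training emulates another algorithm is in the spirit of Abbe and Sandon [19], who did this for networks trained by SGD.

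## 2 The data models

The training set $(x^\mu,y^\mu)$ consists of $n$ independent inputs from each class, with $n$ at most polynomial in $d$. Inputs with label $-1$ have law $\mathbb Q=\mathcal N(0,I_d)$. Inputs with label $+1$ have the law $\mathbb P_u$ of
$$x=\lambda u+(I-uu^\top)z,\qquad z\sim\mathbb Q,$$
where $u$ is a unit vector and the scalar $\lambda$ is independent of $z$. Throughout, $\xi$ denotes a standard normal variable and $\beta>0$ is fixed.

**The Gaussian case.** In the spiked Wishart model, $\lambda\sim\mathcal N(0,1+\beta)$. We set $k=2$ in this case.

**The spiked cumulant model.** Here $\lambda=(\sqrt\beta\,g+\xi)/\sqrt{1+\beta}$. The latent variable $g$ is independent of $\xi$, and its law is fixed and even, with variance one and $\mathbb E e^{g^2/2}<\infty$. As computed in [1], the likelihood ratio is $d\mathbb P_u/d\mathbb Q=\ell(u\cdot x)$, where
$$\ell(t)=\sqrt{1+\beta}\;\mathbb E_g\exp\Big(\tfrac12g^2-\tfrac12\big(\sqrt{1+\beta}\,g-\sqrt\beta\,t\big)^2\Big).$$
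This function is even, continuous, positive and bounded. It is not constant, since $g$ is not Gaussian. In the monic Hermite polynomials $h_i$,
$$\ell=1+\sum_{i\ge k}\frac{c_i}{i!}h_i,\qquad c_k=\kappa_k\neq0. \tag{1}$$
Here $k\ge4$ is even and $\kappa_k$ is the $k$th cumulant of $\lambda$. For Rademacher $g$, we have $k=4$.

**The learner.** Given a positive semidefinite kernel $K$ with Gram matrix $\mathbf K$, and a ridge $\nu\ge0$, kernel ridge regression (KRR) returns
$$\hat f(x)=\sum_\mu \omega_\mu K(x,x^\mu),\qquad \omega=(\mathbf K+\nu I)^{-1}(y^\mu)_\mu .$$
The test pair $(x,y)$ is drawn from the two classes with equal probability. Probabilities and accuracies refer jointly to the training set and the test pair.

## 3 How many samples does a fixed kernel need?

### 3.1 Ridge regression as a power iteration

We use the norm of an input to assign it to a batch. Let $T=2\lceil\log_2d\rceil$ and let $B$ be a large constant. Cut the window
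$$d+B\sqrt d\le\|x\|^2<d+2B\sqrt d$$
into concentric shells $S_0,\dots,S_T$ of equal $\mathbb Q$-mass $p\asymp1/\log d$. The rest of $\mathbb R^d$, which contains most inputs, is called $S_{T+1}$. Put $m=2np$ and $\varepsilon=d^{-T^2}$.

Given a finite-dimensional feature map $\phi$, define for $x\in S_s$ and $x'\in S_{s'}$
$$K(x,x')=\varepsilon^{-2(s+s'+1)}\Big[\mathbf 1_{x=x'}+\frac{R_{ss'}}{m}\langle\phi(x),\phi(x')\rangle\Big],\qquad
R_{ss'}=\begin{cases}\varepsilon^{|s-s'|}&s\ne s',\\ 4\varepsilon&s=s'.\end{cases} \tag{2}$$
The matrix $R$ is diagonally dominant, so $K$ is positive definite.

**Proposition 1 (KRR runs a power iteration).** Suppose that $\sup\|\phi\|\le d^{O(1)}$ and that the training inputs are distinct. Write $\phi^\mu=\phi(x^\mu)$ and set
$$w_0=\frac1m\sum_{x^\mu\in S_0}y^\mu\phi^\mu,\qquad w_t=\Big(I-\frac1m\sum_{x^\mu\in S_t}\phi^\mu\otimes\phi^\mu\Big)w_{t-1}\quad(1\le t\le T). \tag{3}$$
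Then, for large $d$, every $\nu\in[0,1]$ and every $x\in S_{T+1}$ outside the training set,
$$\big|\varepsilon^{T+1}\hat f(x)-\langle\phi(x),w_T\rangle\big|\le d^{-T^2/2}.$$

Recursion (3) is one pass of mini-batch SGD in which the labels are set to zero after the first batch. If the features are white under $\mathbb Q$, each step nearly annihilates every direction in which they remain white under $\mathbb P_u$. Only the direction singled out by the spike survives.

We now choose the features. With $\theta=x/\|x\|$, let
$$Y=\sqrt{\tfrac{d(d+2)}2}\,\big(\theta\theta^\top-I/d\big)\quad\text{(spiked cumulant)},\qquad Y=\sqrt d\,\theta\quad\text{(spiked Wishart)}.$$
Matrices carry the Frobenius inner product. For a sign $\sigma$ and a real number $\tau$, take
$$\phi=(Y,1)\ \text{on }S_0,\qquad \phi=(Y,0)\ \text{on }S_1,\dots,S_T,\qquad\phi=(\sigma Y,\tau)\ \text{on }S_{T+1}. \tag{4}$$
The resulting kernel depends only on $\|x\|$, $\|x'\|$ and $x\cdot x'$.

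### 3.2 Spiked cumulant model

**Theorem 2 (KRR for the spiked cumulant model).** Fix $\delta>0$ and a polynomial $F(t)=\varsigma(t^2-c)$ with $\varsigma=\pm1$ and $c\in\mathbb R$. There are constants $B,C$ such that the following holds for large $d$ and
$$n\ge C\,d^{k/2}\log d.$$
There are deterministic $\sigma$, $\tau$ and $A>0$, independent of $u$, for which KRR with the kernel (2), (4) satisfies
$$\Pr\big(|\hat f(x)/A-F(u\cdot x)|>\delta\big)\le\delta$$
for every unit vector $u$ and every ridge $\nu\in[0,1]$.

For $c=1$ we have $\tau=0$. The kernel then depends on the model only through a sign and a lower bound on $B$. In particular, features of degree two suffice for every $k$. The proof is sketched in Appendix A.3.1 and given in Appendix A.3.2.

**Corollary 3 (Accuracy).** Let $n/(d^{k/2}\log d)\to\infty$.

1. There are fixed rotation-invariant kernels for which the accuracy of $\operatorname{sign}\hat f$ tends to
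$$\mathrm{acc}_2:=\tfrac12+\tfrac12\max_c\big|\Pr(\lambda^2\le c)-\Pr(\xi^2\le c)\big|>\tfrac12 .$$
2. There are such kernels for which the rule "predict $+1$ if $\ell\big(\sqrt{|\hat f(x)|/A}\big)>1$" attains the Bayes accuracy in the limit.

*Proof.* Let $\delta\to0$ slowly in Theorem 2. For the first claim, use the maximising $c$ and the corresponding sign. The maximum is positive because $\lambda$ is even and is not Gaussian. For the second, use $F(t)=t^2$ and the fact that $\ell$ is even and continuous. ∎

For the parameters used in the experiments of [1], namely Rademacher $g$ and $\beta=10$, the two limits are about $0.67$ and $0.71$.

A classifier with a constant advantage yields a test between $\mathbb P_u$ and $\mathbb Q$: simulate the negative class, train, and evaluate on held-out data. The low-degree bounds of [1] for $k=4$, and of Dudeja and Hsu [2] in general, predict that no efficient test succeeds with $n\le d^{k/2-\Omega(1)}$. Subject to this prediction, no efficient learner has a better exponent than KRR, whether or not it learns features.

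### 3.3 Spiked Wishart model

**Theorem 4 (KRR for the spiked Wishart model).** Fix $\delta>0$. There are constants $B,C$ such that, for large $d$ and $n\ge Cd\log d$, suitable deterministic $\sigma,\tau$ and $A>0$, independent of $u$, give
$$\Pr\big(|\hat f(x)/A-(Z\,u\cdot x-1)|>\delta\big)\le\delta$$
for every $u$ and every $\nu\in[0,1]$. Here $Z$ is a function of the training set that converges in law to $\mathcal N(0,1)$.

Let $\Phi$ be the normal distribution function. For $n\gg d\log d$, the accuracy of $\operatorname{sign}\hat f$ can therefore be made to tend to
$$\tfrac12+\tfrac12\,\mathbb E\Big[\Phi\Big(\frac1{|\xi|}\Big)-\Phi\Big(\frac1{|\xi|\sqrt{1+\beta}}\Big)\Big]>\tfrac12 .$$
Both classes are symmetric, and it is the sampling noise in the first shell that chooses between $u$ and $-u$. The sample size is optimal up to the logarithm, since even detection requires $n\gtrsim d$ for a uniformly random spike [20].

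## 4 Where lazy methods do fall behind

In this section we consider only the spiked cumulant model.

### 4.1 Distance-based rules and the Gaussian kernel

Call a rule *distance-based* if its prediction is a function of $\|x\|$ and of the triples $(y^\mu,\|x^\mu\|,\|x-x^\mu\|)$. This class contains nearest-neighbour rules, local averaging with any rotation-invariant kernel, and the infinite-ridge limit of KRR with such a kernel.

**Theorem 5 (Distance-based rules).**

1. Let $D_\pm(x)=\sum_{\mu:\,y^\mu=\pm1}\exp\big(-\|x-x^\mu\|^2/(2\sqrt d)\big)$. If $n/d^{k/2+1}\to\infty$, there are deterministic $a\neq0$ and $b$, independent of $u$, such that
$$D_+(x)/D_-(x)=b+a\big((u\cdot x)^2+o_P(1)\big).$$
2. If $n/d^{k/2+1}\to0$, every distance-based rule has accuracy $\frac12+o(1)$.

Thresholding the ratio attains $\mathrm{acc}_2$, and a scalar readout attains the Bayes accuracy, as in Corollary 3. Up to orientation, the threshold rule is also asymptotically the sign of KRR with the same Gaussian kernel, after the label $-1$ is recoded as $-(b+ac)$. For $k=4$, a standard kernel thus already classifies with $n\gg d^3$. The proofs are in Appendix A.4.

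### 4.2 The square loss

**Theorem 6 (Square loss).** Let $u$ be uniform on the unit sphere or on $\{\pm d^{-1/2}\}^d$. Let $K$ be any measurable kernel, possibly random, that is independent of $u$ and of the data. Every predictor $\hat f$ in the span of the functions $K(\cdot,x^\mu)$ satisfies
$$\mathbb E\,(y-\hat f(x))^2\ge1-C\sqrt{n/d^k}-e^{-n/4}.$$
Conversely, for $n\gg d^k$ some such predictor has loss below $1$ by a positive constant.

The zero predictor has loss $1$. The proof is in Appendix A.5. Together, our results give the following picture.

| Learner | Criterion | Samples | Exponent for $k=4$ |
|---|---|---|---|
| Best fixed kernel | square loss | $d^k$ | 4 |
| Best distance-based rule | accuracy | $d^{k/2+1}$ | 3 |
| KRR with kernel (2) | accuracy | $O(d^{k/2}\log d)$ | 2 |
| Best efficient algorithm (low-degree prediction) | accuracy | $d^{k/2+o(1)}$ | 2 |

## 5 Concluding perspectives

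Fixing the features doubles the sample exponent for regression in the spiked cumulant model, but leaves the exponent for classification unchanged. The gap in accuracy seen in [1] is therefore a property of the particular random features used there. More generally, when the input distribution carries the signal, a lower bound for kernel classifiers must account for the unsupervised computation that the matrix inverse can perform.

We do not know whether the factor $\log d$ can be removed, or whether a well-conditioned kernel can reach the exponent $k/2$. It is also open whether the sign of a kernel predictor, with no readout, can attain the Bayes accuracy from $o(d^k)$ samples.

# Appendix

## A Mathematical details

### A.1 Notation

Constants, including those in $O(\cdot)$ and $\asymp$, may depend on the model, on $B$ and on $F$. The dimension $d$ is large. Errors in operator identities are measured in operator norm. By rotation invariance, all estimates are uniform in $u$.

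Write $x=r\theta$ with $r=\|x\|$. Under $\mathbb Q$, the direction $\theta$ is uniform and independent of $r$. The feature $Y$ takes values in the traceless symmetric matrices (cumulant model) or in $\mathbb R^d$ (Wishart model). On this space $\mathbb E_{\mathbb Q}[Y\otimes Y]=I$. The number $N=\|Y\|^2$ equals $(d+2)(d-1)/2$ or $d$, respectively.

Let $U$ be the unit vector $Y/\sqrt N$ evaluated at $\theta=u$. In both models, its multiples are the only vectors fixed by all orthogonal maps that fix $u$.

### A.2 Hermite polynomials and spherical harmonics

Let $N_j$ be the dimension of the spherical harmonics of degree $j$, so that $N_j=(1+O(1/d))\,d^j/j!$ for fixed $j$. Let $G_j$ be the orthonormal polynomials of the law of $\theta_1$, with positive leading coefficients. We use the standard facts that $|G_j|\le\sqrt{N_j}$ on $[-1,1]$ and that, for every harmonic $H$ of degree $j$,
$$\mathbb E_\theta[G_j(u\cdot\theta)H(\theta)]=H(u)/\sqrt{N_j}. \tag{5}$$
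In the cumulant model, expand
$$\ell(u\cdot x)=1+\sum_{j\text{ even}}\ell_j(r)\,G_j(u\cdot\theta),\qquad\text{and put}\quad \bar\ell_{t,j}=\mathbb E_{\mathbb Q}[\ell_j(r)\mid S_t].$$

**Lemma 7.** Let $0\le j\le k$ be even. Then $\|\ell_j\|_{L^2(\mathbb Q)}\le Cd^{-(k-j)/4}$. If $B$ exceeds a constant depending only on $k$, then uniformly in $0\le t\le T$,
$$\operatorname{sign}\bar\ell_{t,j}=\operatorname{sign}\kappa_k,\qquad|\bar\ell_{t,j}|\asymp d^{-(k-j)/4}.$$

*Proof.* Let $\psi$ be square integrable for the Gaussian measure, with Hermite expansion starting at degree $i$. Let $\psi_j(r)$ be the harmonic coefficients of $\psi(u\cdot x)$. By (5), for a unit vector $v$,
$$\mathbb E_{\mathbb Q}[\psi(u\cdot x)\psi(v\cdot x)]=\sum_j\|\psi_j\|^2\,G_j(u\cdot v)/\sqrt{N_j}.$$
By the Hermite expansion, the left side is at most $\|\psi\|^2|u\cdot v|^i$ in absolute value. Squaring and averaging over uniform $v$ gives $\sum_j\|\psi_j\|^4/N_j\le C_i\|\psi\|^4d^{-i}$. Hence, for fixed $j$,
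$$\|\psi_j\|\le C\|\psi\|\,d^{-(i-j)/4}.$$

Taking $\psi=\ell-1$ proves the first claim. Next take $\psi=\ell-1-\kappa_kh_k/k!$, for which we may use $i=k+2$. By Cauchy–Schwarz, its contribution to $\bar\ell_{t,j}$ is at most $Cp^{-1/2}d^{-(k+2-j)/4}=o(d^{-(k-j)/4})$.

It remains to study $H_j(r)=\mathbb E_\theta[h_k(r\theta_1)G_j(\theta_1)]$. The moments of $\sqrt d\,\theta_1$ converge to Gaussian moments. So $G_j(t/\sqrt d)\to h_j(t)/\sqrt{j!}$ coefficientwise, and $\gamma_j:=\mathbb E[\theta_1^kG_j(\theta_1)]$ satisfies
$$d^{k/2}\gamma_j\to\mathbb E[\xi^kh_j(\xi)]/\sqrt{j!}>0 .$$
Since $G_j$ is orthogonal to powers below $j$, we have $H_j(r)=\gamma_jr^j\pi(r^2)$, with $\pi$ monic of degree $q=(k-j)/2$.

For $0\le i<q$, the function $r^{2i+j}G_j(u\cdot\theta)$ is a polynomial in $x$ of degree less than $k$. It is therefore orthogonal to $h_k(u\cdot x)$, which gives $\mathbb E_{\mathbb Q}[r^{2j+2i}\pi(r^2)]=0$. Thus $\pi$ is the monic orthogonal polynomial of degree $q$ for the law $\chi^2_{d+2j}$. Convergence of moments again gives
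$$(2d)^{-q/2}\,\pi\big(d+t\sqrt{2d}\big)\to h_q(t)$$
coefficientwise. Choose $B/\sqrt2$ larger than all zeros of $h_1,\dots,h_{k/2}$. Throughout the window, $H_j$ is then positive and of order $d^{-k/2+j/2+q/2}=d^{-(k-j)/4}$. ∎

### A.3 Details of the KRR analysis

#### A.3.1 Proof sketch

After a diagonal rescaling, the linear system of KRR is block triangular up to $O(\varepsilon)$. Forward substitution gives (3).

In the cumulant model, the labels in the first shell produce a starting point with a component of order $d^{-(k-2)/4}$ along $U$. Each later step has a mean of size $d^{-(k-4)/4}$, nearly proportional to $U\otimes U$, and noise of size $d/\sqrt m$. Once $m$ is a large multiple of $d^{k/2}$, the mean dominates and $O(\log d)$ steps align the iterate with $U$. Finally, $\langle Y,U\rangle\approx((u\cdot x)^2-1)/\sqrt2$, and the scalar feature in (4) supplies the intercept.

#### A.3.2 Detailed proof

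**Proof of Proposition 1.** Let $s_\mu$ be the shell index of $x^\mu$, and write $\omega_\mu=\varepsilon^{3s_\mu+2}b_\mu$. For any $x\in S_s$,
$$\varepsilon^s\hat f(x)=\sum_\mu\Big[\mathbf 1_{x=x^\mu}+\varepsilon^{s_\mu-s}R_{ss_\mu}\frac{\langle\phi(x),\phi^\mu\rangle}m\Big]b_\mu . \tag{6}$$
The factor $\varepsilon^{s_\mu-s}R_{ss_\mu}$ equals $1$ if $s_\mu<s$, and is at most $4\varepsilon$ otherwise.

Multiply the KRR equation $\hat f(x^\mu)+\nu\omega_\mu=y^\mu$ by $\varepsilon^{s_\mu}$. The system becomes
$$(I+L+E)b=y^0+e,\qquad L_{\mu\mu'}=\frac{\langle\phi^\mu,\phi^{\mu'}\rangle}m\mathbf 1_{s_{\mu'}<s_\mu},\qquad y^0_\mu=y^\mu\mathbf 1_{s_\mu=0}.$$
Let $\Lambda=\max(2,\sup\|\phi\|^2/p)\le d^{O(1)}$. In the sup norm and its operator norm,
$$\|L\|\le\Lambda,\qquad\|E\|\le5\varepsilon\Lambda,\qquad\|e\|\le\varepsilon,\qquad\|y^0+e\|\le1 .$$
Since $L^{T+2}=0$, we have $\|(I+L)^{-1}\|\le2\Lambda^{T+1}$. As $\varepsilon\Lambda^{T+2}\to0$, it follows that $\|b\|\le4\Lambda^{T+1}$. The vector $b^0=(I+L)^{-1}y^0$ then satisfies
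$$\|b-b^0\|=\|(I+L)^{-1}(e-Eb)\|\le42\,\varepsilon\Lambda^{2T+3}.$$

Set $w_t=m^{-1}\sum_{s_\mu\le t}b^0_\mu\phi^\mu$. The triangular system says that $b^0_\mu=y^\mu$ on $S_0$, and that $b^0_\mu=-\langle\phi^\mu,w_{t-1}\rangle$ on $S_t$ for $t\ge1$. So these vectors satisfy (3). Applying (6) with $s=T+1$ bounds the error in the proposition by $60\,\varepsilon\Lambda^{2T+4}=d^{-T^2+O(T)}$. ∎

We next compute the moments of the features on each shell. Write $Y^\mu=Y(x^\mu)$ and
$$\hat\Sigma_t=\frac1m\sum_{x^\mu\in S_t}Y^\mu\otimes Y^\mu,\qquad\text{so that}\quad\mathbb E\hat\Sigma_t=\tfrac12I+\tfrac1{2p}\mathbb E_{\mathbb P_u}[Y\otimes Y\,\mathbf 1_{S_t}].$$

**Lemma 8.** In both models, for large $B$ and uniformly in $0\le t\le T$:

(a) $|\mathbb P_u(S_t)/p-1|\asymp d^{-k/4}$.

(b) $I-\mathbb E\hat\Sigma_t=a_t\big(U\otimes U+O(d^{-1/2})\big)$. The numbers $a_t$ do not depend on $u$, have a common sign, and satisfy $a_t^2\asymp Nd^{-k/2}$.

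(c) In both classes, $\mathbb E[\langle Y,W\rangle^4\mid S_t]\le C\|W\|^4$ and $\mathbb E\langle Y,W\rangle^2\le C\|W\|^2$ for every $W$.

*Proof for the cumulant model.* Part (a) is Lemma 7 with $j=0$. Part (c) holds under $\mathbb Q$ by Gaussian hypercontractivity and the independence of $r$ and $\theta$. It transfers to $\mathbb P_u$ by (a) and the boundedness of $\ell$.

For (b), let $\Gamma_j=\mathbb E_\theta[G_j(u\cdot\theta)\,Y\otimes Y]$. Since $Y\otimes Y$ has degree four in $\theta$,
$$I-\mathbb E\hat\Sigma_t=-\tfrac12\big(\bar\ell_{t,0}I+\bar\ell_{t,2}\Gamma_2+\bar\ell_{t,4}\Gamma_4\big).$$
Cauchy–Schwarz and (c) give $\|\Gamma_2\|\le C$. For traceless symmetric $W$, the degree-four harmonic part of $(x^\top Wx)^2$ is
$$(x^\top Wx)^2-\frac{4\|x\|^2\,x^\top W^2x}{d+4}+\frac{2\|x\|^4\operatorname{tr}W^2}{(d+2)(d+4)},$$
as one checks by applying the Laplacian. By (5),
$$\langle W,\Gamma_4W\rangle=\frac{d(d+2)}{2\sqrt{N_4}}\Big[(u^\top Wu)^2+O(\|W\|^2/d)\Big].$$
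Thus $\Gamma_4=\sqrt6\,U\otimes U+O(1/d)$. Lemma 7 now gives (b), with $a_t=-\frac{\sqrt6}2\bar\ell_{t,4}$.

*Proof for the Wishart model.* Let $\chi$ be the density of $\chi^2_{d-1}$. Given $\lambda$, the density of $r^2$ at $s$ is $\chi(s-\lambda^2)$. For $s$ in the window, $\Delta_s=1-(d-3)/s$ is positive and of order $d^{-1/2}$, and
$$\frac{\chi(s-\lambda^2)}{\chi(s)}=e^{\lambda^2/2}\Big(1-\frac{\lambda^2}s\Big)_+^{\frac{d-3}2}=1+\frac{\Delta_s\lambda^2}2+O\Big(\frac{\lambda^4}d\,e^{C\lambda^2/\sqrt d}\Big). \tag{7}$$
For $\lambda^2\le s/2$, this is a Taylor expansion. For larger $\lambda^2$, it follows because the ratio is always at most $e^{\Delta_s\lambda^2/2}$.

Integrate (7) against $\chi(s)$ over the shell. Averaging over $\lambda$, first with variance $1+\beta$ and then with variance $1$, gives (a). Inserting powers of $\lambda$ gives
$$\mathbb E_{\mathbb P_u}[\lambda^2\mid S_t]=1+\beta+O(d^{-1/2}),\qquad\mathbb E_{\mathbb P_u}[\lambda^4\mid S_t]\le C .$$
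By symmetry, $\mathbb E_{\mathbb P_u}[Y\otimes Y\mid S_t]$ has $u$ as an eigenvector and is scalar on $u^\perp$. Its trace is $d$, and $d/r^2=1+O(d^{-1/2})$ on the window. It therefore equals $I+\beta uu^\top+O(d^{-1/2})$. This proves (b), with $a_t=-\beta/2$.

Finally, $|\langle Y,W\rangle|\le(\sqrt d/r)|\lambda|\|W\|+\sqrt d\,|\theta'\cdot W|$, where $\theta'$ is uniform on the unit sphere of $u^\perp$ and independent of $(\lambda,r)$. On the window, $r\ge\sqrt d$. Without conditioning, $r^2$ dominates a $\chi^2_{d-1}$ variable independent of $\lambda$. These two observations give (c). ∎

**Lemma 9 (Noisy power iteration).** Let $M_1,\dots,M_T$ be independent random symmetric operators. Suppose that $\mathbb EM_t$ fixes $U$ and has norm at most $1/2$ on $U^\perp$. Suppose also that, for some $\gamma\le1/4$ and all $W$,
$$\mathbb E\|(M_t-\mathbb EM_t)W\|^2\le\gamma\|W\|^2,\qquad\mathbb E\langle U,(M_t-\mathbb EM_t)W\rangle^2\le\frac\gamma d\|W\|^2 .$$
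For a fixed $V_0$, let $Z=\langle V_0,U\rangle$ and $V_t=M_tV_{t-1}$. Then
$$\mathbb E\|V_T-ZU\|^2\le(8\gamma+1/d)\big(Z^2+\|V_0\|^2/d\big).$$

*Proof.* Let $e_t=\mathbb E\langle V_t,U\rangle^2$, and let $\zeta_t$ be the mean squared norm of the part of $V_t$ orthogonal to $U$. The sequence $\langle V_t,U\rangle$ is a martingale. Hence $e_t$ is nondecreasing and $\mathbb E\|V_T-ZU\|^2=e_T-Z^2+\zeta_T$. The hypotheses give
$$e_t\le e_{t-1}+\frac\gamma d(e_{t-1}+\zeta_{t-1}),\qquad\zeta_t\le\tfrac12\zeta_{t-1}+\gamma e_{t-1}.$$
The second inequality yields $\zeta_t\le2^{-t}\zeta_0+2\gamma e_T$. Summing the first and using $T\le d$, we get
$$e_T-Z^2\le2\gamma(e_T+\zeta_0/d).$$
In particular, $e_T\le2Z^2+\zeta_0/d$. Substitute this into the bounds for $e_T-Z^2$ and $\zeta_T$, and use $2^{-T}\le d^{-2}$. ∎

**Proof of Theorems 2 and 4.** Choose $B$ so large that Lemma 8 applies and the test point lies in $S_{T+1}$ with probability at least $1-\delta/2$. This is possible by Chebyshev's inequality for $\|x\|^2$.

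Write $m=\alpha d^{k/2}$. Since $p\asymp1/\log d$, we can make $\alpha$ as large as we wish by increasing $C$. Call a random quantity *small* if, for every $\delta'>0$, its absolute value exceeds $\delta'$ with probability at most $\delta'$ once $\alpha$ and $d$ are large enough.

With the features (4), the iterates in (3) are $w_t=(W_t,v)$, where
$$v=\frac1m\sum_{x^\mu\in S_0}y^\mu,\qquad W_0=\frac1m\sum_{x^\mu\in S_0}y^\mu Y^\mu,\qquad W_t=(I-\hat\Sigma_t)W_{t-1}.$$

*Step 1: the first shell.* Both $v$ and $W_0$ are sums of $2n$ independent terms. By Lemma 8,
$$\operatorname{Var}v\le C/m,\qquad\operatorname{Var}\langle W_0,U\rangle\le C/m,\qquad\mathbb E\|W_0-\mathbb EW_0\|^2\le CN/m .$$
The mean $\bar v=\frac12(\mathbb P_u(S_0)/p-1)$ of $v$ satisfies $m\bar v^2\asymp\alpha$. So $v/\bar v-1$ is small. We now set $V_0=W_0/a_*$ and $Z=\langle V_0,U\rangle$, with a scale $a_*$ that depends on the model.

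- In the cumulant model, $\langle Y,U\rangle=G_2(u\cdot\theta)$. Hence $\mathbb EW_0=a_*U$ with $a_*=\bar\ell_{0,2}/2$. Lemma 7 gives $ma_*^2\asymp\alpha d$, so $Z-1$ is small.
- In the Wishart model, take $a_*=\sqrt{(1+\beta/2)/m}$. The summands of $W_0$ are centred by symmetry. By Lemma 8, $\operatorname{Var}Z\to1$ and the fourth moments of the summands of $Z$ add up to $O(1/m)$. By Lyapunov's theorem, $Z$ converges in law to $\mathcal N(0,1)$.

In both cases, $\mathbb E[Z^2+\|V_0\|^2/d]\le C$ for $\alpha\ge1$.

*Step 2: the iteration.* Each class count in each shell $S_0,\dots,S_T$ has variance at most $m$. With probability $1-O(T/\sqrt d)$, all these counts are within $d^{1/4}\sqrt m$ of their means. Condition on shell indices for which this holds, and on the inputs in $S_0$. Then $V_0$ is fixed, and $\hat\Sigma_1,\dots,\hat\Sigma_T$ are independent. Each is a sum of at most $2m$ independent terms.

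The conditional mean $\bar\Sigma_t$ differs from $\mathbb E\hat\Sigma_t$ by $O(d^{1/4}/\sqrt m)$. Since $ma_t^2\asymp\alpha N$ and $N\ge d$, Lemma 8(b) gives
$$I-\bar\Sigma_t=a_t\big(U\otimes U+O(d^{-1/4})\big).$$
This operator commutes with the orthogonal maps that fix $u$. So $U$ is an *exact* eigenvector, with eigenvalue $\bar a_t=a_t(1+O(d^{-1/4}))$. By Lemma 8(c) and $\|Y\|^2=N$,
$$\mathbb E\|(\hat\Sigma_t-\bar\Sigma_t)W\|^2\le\frac{CN}m\|W\|^2,\qquad\mathbb E\langle U,(\hat\Sigma_t-\bar\Sigma_t)W\rangle^2\le\frac Cm\|W\|^2 .$$
Lemma 9 therefore applies to $M_t=(I-\hat\Sigma_t)/\bar a_t$, with $\gamma=O(1/\alpha)$. Removing the conditioning and using Step 1, we find that $\|V_T-ZU\|$ is small.

Let $\Pi=\prod_{t=1}^Ta_t$. It is positive because $T$ is even, and $d^{-O(T)}\le\Pi\le d^{O(1)}$. Moreover, $\prod_t\bar a_t=(1+o(1))\Pi$. Hence $\|W_T/(a_*\Pi)-ZU\|$ is small.

*Step 3: the test point.* The test point is independent of $W_T$. By Lemma 8(c), $\langle Y,W_T\rangle/(a_*\Pi)-Z\langle Y,U\rangle$ is small. On $S_{T+1}$ we have $\langle\phi(x),w_T\rangle=\sigma\langle Y,W_T\rangle+\tau v$.

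In the cumulant model, $\langle Y,U\rangle=((u\cdot x)^2-1)/\sqrt2+o_P(1)$. Choose
$$A'=|a_*|\Pi/\sqrt2,\qquad\sigma=\varsigma\operatorname{sign}\kappa_k,\qquad\tau=\varsigma(1-c)A'/\bar v .$$
Then $\langle\phi(x),w_T\rangle/A'-F(u\cdot x)$ is small on $S_{T+1}$.

In the Wishart model, $\langle Y,U\rangle=u\cdot x+o_P(1)$. Choose $A'=a_*\Pi$, $\sigma=1$ and $\tau=-A'/\bar v$. Then $\langle\phi(x),w_T\rangle/A'-(Z\,u\cdot x-1)$ is small on $S_{T+1}$.

In both cases the parameters are deterministic and independent of $u$, with $|\tau|\le d^{O(1)}$ and $A'\ge d^{-O(T)}$. So Proposition 1 applies, and its error is $o(A')$. Taking $A=\varepsilon^{-T-1}A'$ completes the proof. ∎

### A.4 Proof of Theorem 5

**Upper bound.** Let $K_\eta(x,x')=e^{-\|x-x'\|^2/(2\eta)}$, with $\eta=\sqrt d$, and let $\rho^2=1/(1+\eta)$. A Gaussian integral gives
$$\mathbb E_{\mathbb Q}K_\eta(x,\cdot)=(1+1/\eta)^{-d/2}e^{-\|x\|^2/(2+2\eta)}.$$
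Since $K_\eta^2=K_{\eta/2}$,
$$\frac{\mathbb E_{\mathbb Q}K_\eta^2}{(\mathbb E_{\mathbb Q}K_\eta)^2}=\Big(1+\frac1{\eta(\eta+2)}\Big)^{d/2}\exp\frac{\|x\|^2}{(\eta+1)(\eta+2)}\le C\qquad\text{for }\|x\|^2\le2d. \tag{8}$$

Tilting $\mathbb Q$ by $K_\eta(x,\cdot)$ produces $\mathcal N(\rho^2x,(1-\rho^2)I)$. With $t=u\cdot x$, Mehler's formula and (1) give
$$J(t):=\frac{\mathbb E_{\mathbb P_u}K_\eta}{\mathbb E_{\mathbb Q}K_\eta}=\mathbb E\,\ell\big(\rho^2t+\sqrt{1-\rho^2}\,\xi\big)=1+\sum_{i\ge k}\frac{c_i}{i!}\rho^ih_i(\rho t).$$
We have $|c_i|\le C\sqrt{i!}$, and Cramér's inequality states that $|h_i(s)|\le C\sqrt{i!}\,e^{s^2/4}$. We may therefore differentiate termwise. Uniformly for bounded $t$,
$$J''(t)=2a+O(\rho^{k+4}),\qquad a=\frac{\kappa_k\,h_{k-2}(0)}{2(k-2)!}\,\rho^{k+2}.$$
As $k$ is even, $h_{k-2}(0)\ne0$ and $|a|\asymp d^{-(k+2)/4}$. Since $J$ is even, $J(t)=b+a(t^2+o(1))$, with $b=J(0)\to1$.

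By (8) and the boundedness of $\ell$, both $D_\pm$ have relative fluctuations $O_P(n^{-1/2})$ given $x$. Hence $D_+/D_-=J(u\cdot x)+O_P(n^{-1/2})$. The assumption on $n$ says that $n^{-1/2}=o(|a|)$, which proves the claim.

For the remark about KRR, note that all squared distances between training inputs exceed $d$ with high probability. The Gram matrix is then within $2ne^{-\sqrt d/2}=o(|a|)$ of the identity in row-sum norm. With the recoded labels, this gives
$$(1+\nu)\hat f(x)/D_-(x)=a\big((u\cdot x)^2-c+o_P(1)\big).$$

**Lower bound.** Fix the test point $x$, and let $s=u\cdot x/\|x\|$. Apart from $\|x\|$ and the labels, the rule sees only the norm $r$ of each training input and its cosine $\zeta$ with $x$. For negative inputs, the law of $(r,\zeta)$ does not depend on $x$. For positive inputs, (5) shows that the density relative to this law is
$$q_s(r,\zeta)=q(r)+\sum_{j\ge2}\ell_j(r)\frac{G_j(s)G_j(\zeta)}{\sqrt{N_j}},\qquad q(r)=1+\ell_0(r).$$
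For $r^2\le2d$, we have $q(r)=\mathbb E_\theta\ell(r\theta_1)\ge\frac12\min_{|t|\le2}\ell(t)>0$. The region $r^2>2d$ has exponentially small mass under both densities. The squared Hellinger distance between $q_s$ and $q$ is therefore at most
$$C\sum_{j\ge2}\|\ell_j\|^2G_j(s)^2/N_j+e^{-\Omega(d)}.$$
Average over the test point, whose law has bounded density with respect to $\mathbb Q$. By Lemma 7, the result is at most
$$C\sum_{2\le j\le k}d^{-(k-j)/2-j}+C/N_k+e^{-\Omega(d)}\le Cd^{-k/2-1}.$$

Squared Hellinger distance is subadditive over products. So we can replace $q_s$ by $q$ for all positive inputs, at a total variation cost of $O(\sqrt{n/d^{k/2+1}})=o(1)$. After this replacement, the pairs $(r,\zeta)$ are independent of the test pair, and the only information about $y$ is $\|x\|$. Its laws in the two classes are at total variation distance at most $\|\ell_0\|\to0$. ∎

### A.5 Proof of Theorem 6

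Let $\ell_{\max}=\sup\ell$, and draw $z_1,z_2,\dots$ from $\mathbb Q$, independently of $u$ and $K$. Use the first $n$ as the negative class. Accept each later point with probability $\ell(u\cdot z_i)/\ell_{\max}$, and use the first $n$ accepted points as the positive class. This generates the correct training distribution. By Chernoff's bound, only the first $n'=n+\lceil2\ell_{\max}n\rceil$ points are used, except with probability $e^{-n/4}$.

Let $V$ be the space of functions in the span of $K(\cdot,z_1),\dots,K(\cdot,z_{n'})$ that belong to $L^2(\mathbb Q)$. All other functions in this span have infinite loss. The space $V$ is independent of $u$ and has dimension at most $n'$. Let $\mathcal P_V$ be its orthogonal projection, and put $\psi_u(x)=\ell(u\cdot x)-1$. For $f\in V$,
$$\mathbb E_{x,y}(y-f(x))^2\ge1-\langle\psi_u,f\rangle_{\mathbb Q}+\tfrac12\|f\|_{\mathbb Q}^2\ge1-\tfrac12\|\mathcal P_V\psi_u\|^2 .$$
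Let $\mathcal C=\mathbb E_u[\psi_u\otimes\psi_u]$, and let $u'$ be an independent copy of $u$. Then
$$\mathbb E_u\|\mathcal P_V\psi_u\|^2=\operatorname{tr}(\mathcal P_V\mathcal C)\le\sqrt{n'}\,\|\mathcal C\|_{\mathrm{HS}},\qquad\|\mathcal C\|_{\mathrm{HS}}^2=\mathbb E\langle\psi_u,\psi_{u'}\rangle^2\le C\,\mathbb E(u\cdot u')^{2k}\le Cd^{-k}.$$
This proves the lower bound.

For the converse, let $K$ be the kernel of the projection onto the Hermite polynomials of degree $k$ in $d$ variables. The average $\bar f=n^{-1}\sum_\mu y^\mu K(\cdot,x^\mu)$ has mean $\kappa_kh_k(u\cdot x)/k!$. Its mean squared deviation in $L^2(\mathbb Q)$ is $O(d^k/n)$. The predictor $\bar f/(1+\ell_{\max})$ therefore has loss at most
$$1-\frac{\kappa_k^2}{2\,k!\,(1+\ell_{\max})}+o(1).\qquad∎$$

### A.6 Limitations of the analysis

The kernel (2) is designed to settle what fixed kernels can do, and we do not propose it for practical use. Its scales span a range of $e^{O(\log^4d)}$. Like the Gaussian kernel of Theorem 5, it relies on fluctuations of the norm, so our proofs do not cover inputs normalised to the sphere. We make no claim about ReLU random features, and our results are consistent with the experiments of [1].

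All the theorems above are unconditional. Only the statement that no efficient algorithm improves on the exponent $k/2$ rests on the low-degree heuristic.
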